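# Learned but Unused: How the Dual of the Margin Problem Shapes a Linear Encoder in Smooth Homogeneous Serial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An encoder can hold a cue that its classifier ignores. Max-margin theory does not identify such cues, because it describes normalized weights, in which unused directions vanish. We identify them for a linear encoder followed by a smooth homogeneous head, trained by gradient flow on the logistic loss at any relative rate.

Suppose that the flow fits the data, approaches a nondegenerate KKT point of the margin problem, and leaves part of the bottleneck unused. Let $Z$ be the dual certificate at that point and $L$ the degree of the network. For almost every such initialization, the singular values of the encoder $W$ obey $1+\sigma_j(W)=(\log t)^{\sigma_j(Z)/L+o(1)}$, and its leading singular subspaces converge to those of $Z$ at the spectral gaps. For a linear head, nondegeneracy holds for almost every dataset, and $Z$ comes from a convex program that involves neither the rates nor the initialization.

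The certificate averages over support vectors only. Consequently, in a two-site model with a linear head and a strong separating context of dimension $d$, a two-dimensional encoder ends with a spectral direction as noisy as the mean of at most $d$ examples, whatever the sample size. With a slow, small head, it first learns the cue from the whole sample and then loses it. With a two-layer linear encoder, all unused exponents are zero. The results are asymptotic and do not cover ReLU heads.

## 1 Introduction

In infrared and hyperspectral imaging, a common classifier encodes each pixel's spectrum and passes the encoded neighbourhood to a head. The head may predict from the neighbours alone, and the encoder may still carry the centre pixel's signal. Whether it does decides whether retraining the head can repair the model. The same issue underlies last-layer retraining in general (Kirichenko et al., 2023; Izmailov et al., 2022).

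*The Spectral Shortcut* (Anonymous, 2027) separates the two properties experimentally. Its classifiers are similarly context-reliant, yet their encoders differ, and the ranking of the encoders depends on the head's rate and on when training stops. Its authors note that their solvable model does not produce this separation. The question left open is what determines the part of an encoder that the classifier does not use.

We answer it for the late phase of training. A margin problem has a primal solution, which is the classifier, and a dual certificate, which is a matrix acting on spectra. The classifier occupies only those singular directions of the certificate that have singular value one. We show that the encoder also acquires the other directions, in decreasing order, and that their singular values are its growth exponents.

**Contributions.**

- **A law for the unused directions.** For smooth homogeneous heads and almost every initialization that fits with a nondegenerate limit, we find the growth exponents and limiting subspaces of the encoder's unused part (Theorem 1).
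- **One convex program for every rate.** For a linear head, almost every separable dataset, at least as many features as sites, and almost every initialization that fits,
$$\frac{\log(I+W^\top W)}{\log\log t}\longrightarrow (Z_\star^\top Z_\star)^{1/2},$$
where $Z_\star$ is the normalized dual optimum of the nuclear-norm margin problem (Theorem 2).
- **Learning followed by erasure.** In a noisy two-site model with two features and a strong context, accessibility can rise to nearly one and then fall to nearly zero. The bound on its final value holds for every sample size and rate (Theorem 3).
- **Encoder depth matters.** A second linear encoder layer makes all unused exponents zero (Proposition 4).

**Related work.** Soudry et al. (2018) established the max-margin bias of linear predictors, and Gunasekar et al. (2018) studied factorized ones. The closest general results are those of Lyu & Li (2020) and Ji & Telgarsky (2020), who show that normalized weights of homogeneous networks converge to a KKT point. We use their theorem. About an unused encoder direction it says only that its size is $o((\log t)^{1/L})$, which leaves open even whether it grows.

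Reading growth rates from dual variables has precedents. In diagonal networks and entropic mirror flows, the logarithm of the iterate is a dual variable (Berthier, 2023; Berthier & Pillaud-Vivien, 2026). The latter authors point out that matrix factorization follows different dynamics. Chizat & Bach (2020) and Stéphanovitch & Stromme (2026) use an expanding direction to prove optimality of the predictor, with infinite width or full-row-rank stacked factors ensuring that the direction is present. Near small initialization, factorized models perform power iteration (Saxe et al., 2014; Li et al., 2021). Our increment is the spectrum below the top, for non-commuting gradients and a bottleneck that may be too narrow to contain every direction. We know of no earlier result that determines it.

Within shortcut learning, Pezeshki et al. (2021), Ye et al. (2023) and LaBonte & Muthukumar (2026) prove suppression or poor learning of core features in specific models. Braun et al. (2025) show that linear networks with the same function can have different representations. We determine which representation long training selects.

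## 2 Model, task, and what counts as learned

**Serial model.** An example has $P$ sites, each with a spectrum in $\mathbb R^S$. A shared encoder $W\in\mathbb R^{K\times S}$ acts at every site. The head begins with a linear layer, whose per-site matrices we stack into $A\in\mathbb R^{R\times K}$, and has further parameters $\psi$. With $\theta=(W,A,\psi)$, the margin of example $i\le n$ has the form
$$q_i(\theta)=g_i(AW,\psi).$$

**Assumption 1 (Smooth homogeneous head).** Each $g_i$ is $C^2$ and semialgebraic, and $g_i(0,\psi)=0$. For some $L\ge2$ and all $c>0$, $g_i(c^2B,c\psi)=c^Lg_i(B,\psi)$.

This covers bias-free feedforward heads of any depth with linear, quadratic or $\max(0,z)^3$ activations. The *linear head* is $q_i=\langle AW,X_i\rangle$, where the rows of $X_i\in\mathbb R^{P\times S}$ are the spectra multiplied by the label. It has $R=P$ and $L=2$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Euclidean, operator and nuclear norms. Singular values are listed in decreasing order and padded with zeros.

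**Training.** We run gradient flow on $\mathcal L=\frac1n\sum_i\log(1+e^{-q_i})$, with rate one for $W$ and rate $\kappa>0$ for the head. The flow *fits* if $\mathcal L<(\log2)/n$ at some time.

Dividing $(A,\psi)$ by $\sqrt\kappa$ gives a unit-rate flow, preserves Assumption 1 and leaves $W$ unchanged. We use these coordinates unless stated otherwise. In them, $D=A^\top A-WW^\top$ is conserved (Du et al., 2018).

**The classifier's limit.** We use the following published result.

**Fact** (Lyu & Li, 2020; Ji & Telgarsky, 2020, Theorems 3.1 and 4.1)**.** *Let the margins be semialgebraic and positively homogeneous of a common degree, with locally Lipschitz gradients. If the flow fits, then $|\theta|\to\infty$, and $\theta/|\theta|$ converges to a point $\bar x$ with $m=\min_iq_i(\bar x)>0$. The angle between $\theta$ and $-\nabla\mathcal L$ tends to zero.*

Write $\bar x=(\bar W,\bar A,\bar\psi)$, and let $\mathcal I=\{i:q_i(\bar x)=m\}$ index the support vectors. The Fact implies the KKT equation
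$$\bar x=\sum_{i\in\mathcal I}\bar\pi_i\nabla q_i(\bar x),\qquad\bar\pi_i\ge0.\tag{1}$$
We set $\bar\pi_i=0$ off $\mathcal I$. The limit is *nondegenerate* if the gradients in (1) are linearly independent and their multipliers are all positive.

**Certificate, used rank, accessibility.** At a nondegenerate limit, the *certificate* is
$$Z=\sum_{i\in\mathcal I}\bar\pi_i\,\nabla_Bg_i(\bar A\bar W,\bar\psi)\in\mathbb R^{R\times S}.$$
Equation (1) gives $Z\bar W^\top=\bar A$ and $Z^\top\bar A=\bar W^\top$. The classifier therefore uses only singular directions of $Z$ with singular value one.

The *used rank* is $r=\operatorname{rank}(\bar A\bar W)$. Since $\bar A^\top\bar A=\bar W\bar W^\top$, it is also the rank of each factor. Following Anonymous (2027), we measure the accessibility of a unit vector $u$ by $h_u(W)=|P_{\operatorname{row}(W)}u|^2$. This quantity ignores the relative sizes of the singular values, so $\bar W$ does not determine it when $r<K$.

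## 3 Main result: the encoder follows the certificate

**Theorem 1 (Spectrum of the encoder).** *Fix a dataset, a head satisfying Assumption 1, $K\ge1$ and $\kappa>0$. The following holds outside a Lebesgue-null set of initializations. Suppose that the flow fits, that its limit is nondegenerate, and that $r<K$ or $K\ge\operatorname{rank}Z$. Then $\|Z\|=1$, and as $t\to\infty$:*

**(a) Amplitudes.** *For every $j\le K$,*
$$1+\sigma_j(W(t))=(\log t)^{\sigma_j(Z)/L+o(1)}.$$

**(b) Directions.** *If $j\le K$ and $\sigma_j(Z)>\sigma_{j+1}(Z)$, the span of the top $j$ right singular vectors of $W(t)$ converges to that of $Z$.*

**(c) Matrix form.** *If $K\ge\operatorname{rank}Z$, then*
$$\frac{\log(I+W^\top W)}{\log\log t}\longrightarrow\frac2L\,(Z^\top Z)^{1/2}.$$

*The same statements hold with $1/\mathcal L(t)$ in place of $t$ inside the logarithms.*

*Proof sketch.* In the time $\tau=\log|\theta|$, the columns of $\Theta=\binom{A}{W^\top}$ solve a linear system. Its coefficient converges to a symmetric matrix whose positive eigenvalues are the nonzero singular values of $Z$. The $K$ columns realize the largest available exponents unless they are in special position relative to the slowly growing solutions.

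The difficulty is that the slow solutions depend on the initialization, through example weights whose sensitivity diverges like $e^{L\tau}$. We show that this sensitivity acts as damping, so that the slow subspace is a Lipschitz function of the normalized state, uniformly at late times. Special position is then a null event. Appendix A gives the full proof.

**Scope of the theorem.** The rank condition excludes only cases with $r=K$. There $\bar W$ has full row rank, and the Fact already describes the whole encoder.

Among the top $K$ directions, each with $0<\sigma_j(Z)<1$ is learned but unused. Its amplitude diverges and its share of the classifier vanishes. If $\sigma_K(Z)>\sigma_{K+1}(Z)$, part (b) determines the limit of $h_u$ for every $u$.

The theorem does not follow from avoidance of saddle points of the margin. Exceptional trajectories can reach the globally optimal classifier and still miss a direction of the encoder. Section 5 gives an example.

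## 4 Linear heads: one convex program for every rate

For a linear head and separable data, minimax duality gives
$$\gamma=\max_{\|B\|_*\le1}\min_i\langle B,X_i\rangle=\min_{p\ge0,\ \sum p_i=1}\Big\|\sum_ip_iX_i\Big\|>0.\tag{2}$$

**Theorem 2 (Primal classifier, dual encoder).** *Let $\mathcal X$ be any linear subspace of $\mathbb R^{P\times S}$. For almost every separable dataset in $\mathcal X^n$, the linear head has the following properties.*

**(a) Uniqueness.** *The minimum in (2) is attained at a unique $p^\star$. Put $Z_\star=\gamma^{-1}\sum_ip_i^\star X_i$.*

**(b) Rate independence.** *For every $K$ and $\kappa$, and almost every initialization that fits, the limit is nondegenerate. If $K\ge\min(P,S)$ or $r<K$, then $AW/\|AW\|_*$ converges to a maximizer in (2), and the conclusions of Theorem 1 hold with $Z=Z_\star$ and $L=2$.*

**(c) Fitting.** *The flow fits whenever $\sigma_P(A_0)^2>\kappa\|W_0\|^2$ in the original coordinates.*

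Row $j$ of $Z_\star$ is proportional to a weighted mean of the label-signed spectra at site $j$. For $K\ge P$, the encoder eventually contains every such row, including those of sites that the classifier ignores. The weights, however, are set by the classifier's support vectors. The next section shows what this costs.

## 5 Noisy centre spectra with a separating context

**Construction.** We add noise and a learned centre readout to the two-site model of Anonymous (2027). Take a linear head, $P=K=2$ and $\mathbb R^S=\mathbb R^{S_0}\oplus\mathbb R^d$ with $S_0\ge4$. Let
$$X_i=\begin{pmatrix}s_i^\top&0\\0&\beta c_i^\top\end{pmatrix},\qquad s_i\sim\mathcal N(\alpha u,I_{S_0}),$$
where $u$ is a unit vector, $\alpha>0$ and $\beta\ge\alpha+2\sqrt{S_0}$. The contexts $c_i$ have a common density supported in $\{c:\langle c,v\rangle\ge1\}$ for a unit vector $v$. All $s_i$ and $c_i$ are independent.

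Let $p^c$ minimize $|\sum_ip_ic_i|$ over the simplex. These are the normalized dual weights of the context-only support vector machine. Put
$$z=\sum_ip_i^cs_i,\qquad\bar s=\frac1n\sum_is_i.$$

**Theorem 3 (Learning and erasure).** *In this construction, for every $n$:*

**(a) Final encoder.** *With probability at least $1-e^{-S_0/2}$ over the data, the following holds for every $\kappa$ and almost every initialization that fits. The limiting classifier reads only the context, $\sigma_2(W)^2=(\log t)^{|z|/\gamma+o(1)}$, and $h_u(W)\to\cos^2\angle(u,z)$.*

**(b) Earlier encoder.** *Initialize the original head at $\sqrt\kappa\,\tilde A_0$. Almost surely, for almost every $(\tilde A_0,W_0)$,*
$$\liminf_{\kappa\downarrow0}\ \sup_t\,h_u(W(t))\ge\cos^2\angle(u,\bar s).$$

**(c) Size of the loss.**
$$\mathbb E\cos^2\angle(u,z)\le\frac{\alpha^2d+1}{S_0-3},\qquad\mathbb E\cos^2\angle(u,\bar s)\ge1-\frac{S_0}{\alpha^2n}.$$

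**Reading.** Suppose $1+\alpha^2d\ll S_0\ll\alpha^2n$, and take $\sigma_2(\tilde A_0)>\|W_0\|$ so that the flow fits. With a sufficiently slow head, accessibility reaches nearly one and ends near zero. Meanwhile the training loss decreases throughout, and the encoder's amplitude on the centre channels diverges. The encoder replaces the class mean by an average of at most $d$ spectra, chosen for their contexts.

The null set cannot be removed. If the centre row of $A$ and the centre columns of $W$ start at zero, they stay zero. Such a run can reach the same classifier with $h_u\equiv0$.

**Depth.** Further linear layers in the head do not remove the effect. The blocks of $Z$ are then a common vector times the rows of $\sum_i\bar\pi_iX_i$, so $Z$ has the same rank and right singular vectors as that average. A further layer in the encoder behaves differently.

**Proposition 4 (Two encoder layers).** *Replace $W$ by $W_2W_1$, with both factors trained at unit rate, and suppose the margins remain homogeneous, as they do for a linear head. For every initialization that fits, with $r=\operatorname{rank}(\bar A\bar W_2\bar W_1)$,*
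$$1+\sigma_{r+1}(W_2W_1)=(\log t)^{o(1)}.$$

Appendix B proves Theorems 2 and 3 and Proposition 4.

## 6 Limitations and conclusion

**Conclusion.** Under the hypotheses of Theorem 1, reliance and accessibility come from different parts of one matrix. The classifier lies in the top singular space of the certificate, and the encoder continues down its spectrum until the bottleneck or the rank is exhausted. In the setting of Theorem 2, the module rates change neither these exponents nor these subspaces.

**Recommendation.** When an encoder will be reused, inspect how many examples carry the gradient, and probe intermediate checkpoints. Theorem 3 shows that falling loss and growing feature amplitude can accompany the loss of a cue.

**Limitations.** The results concern gradient flow after the training set has been separated, and convergence is on the scale $\log\log t$. Fitting is assumed, apart from Theorem 2(c). For nonlinear heads, nondegeneracy is also assumed, and $Z$ may depend on the rate and initialization. When $K>\operatorname{rank}Z$, the remaining directions have exponent zero and we do not locate them, so erasure from the full row space is proved only for $K=2$. The experiments of Anonymous (2027) use ReLU heads and finite loss thresholds, and we do not derive their finite-time orderings. We report no experiments.

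## A Proof of Theorem 1

**Reduction.** After fitting, all margins are positive, so $|\theta|$ increases strictly by Euler's identity. Use $\tau=\log|\theta|$ as time, with a prime for $d/d\tau$. Put
$$x=\frac\theta{|\theta|},\qquad\varrho_i=\frac1{1+e^{q_i(\theta)}},\qquad p=\frac\varrho{\sum_j\varrho_j},\qquad\pi=\frac p{L\langle p,q(x)\rangle}.$$
The velocity of $\theta$ is a positive multiple of $\sum_i\pi_i\nabla q_i(x)$, whose inner product with $x$ is one. Hence
$$x'=\sum_i\pi_i\nabla q_i(x)-x.\tag{3}$$
The Fact gives $x'\to0$. The vector $\pi$ is bounded, and $\pi_i\to0$ off $\mathcal I$. Every limit point of $\pi$ thus satisfies (1), and $\pi\to\bar\pi$ at a nondegenerate limit.

Set $\Theta=\binom A{W^\top}$ and $\mathsf H(Z)=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$. The chain rule gives
$$\Theta'=H(\tau)\Theta,\qquad H(\tau)=\mathsf H\Big(\sum_i\pi_i\nabla_Bg_i\big|_x\Big).\tag{4}$$
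At a nondegenerate limit, $H(\tau)\to\mathsf H(Z)$. The positive eigenvalues of $\mathsf H(Z)$ are the nonzero $\sigma_j(Z)$, and their eigenvectors stack the left and right singular vectors. The $\Theta$-block $\bar\Theta$ of $\bar x$ has rank $r\ge1$ and satisfies $\mathsf H(Z)\bar\Theta=\bar\Theta$.

Finally, $d\tau/dt=L(n|\theta|^2)^{-1}\sum_i\varrho_iq_i(\theta)$. Both $\log(dt/d\tau)$ and $\log(1/\mathcal L)$ therefore equal $(m+o(1))e^{L\tau}$. After integrating the first,
$$\log\log t=L\tau+O(1),\qquad\log\log(1/\mathcal L)=L\tau+O(1).\tag{5}$$

**Lemma A.1 (Splitting at a gap).** *Let $H^\circ$ be symmetric, and let $\mu$ be at distance at least $\Delta>0$ from its spectrum. Let $U$ and $V$ be its spectral subspaces above and below $\mu$. Let $H$ be continuous with $\|H(\tau)-H^\circ\|\le\eta\le\Delta/8$ for $\tau\ge\tau_0$. There are linear maps $T(\tau):V\to U$ with $\|T\|\le2\eta/\Delta$ and the following properties, where $y'=Hy$ and $\nu=y_U-Ty_V$.*

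*(i) $|\nu(\tau)|\ge e^{(\mu+\Delta/2)(\tau-s)}|\nu(s)|$ for $\tau\ge s\ge\tau_0$. If $\nu(\tau_0)=0$, then $|y(\tau)|\le2e^{(\mu-\Delta/2)(\tau-\tau_0)}|y(\tau_0)|$.*

*(ii) If $H\to H^\circ$, then $|y_V(\tau)|\le o(1)|y(\tau)|+e^{(\mu-\Delta/2)(\tau-\tau_0)}|y(\tau_0)|$, uniformly over solutions.*

*(iii) For a second such coefficient $\tilde H$,*
$$\|T(\tau_0)-\tilde T(\tau_0)\|\le4\int_{\tau_0}^\infty e^{-\Delta(\tau-\tau_0)}\|H-\tilde H\|\,d\tau.$$

*Proof.* Write $E=H-H^\circ$ and $Q(E,T)=E_{UV}+E_{UU}T-TE_{VV}-TE_{VU}T$. For $\|T\|\le1$, the map $Q$ is bounded by $4\eta$, is $4\eta$-Lipschitz in $T$, and is $4$-Lipschitz in $E$. Consider
$$T(\tau)=-\int_\tau^\infty e^{-(s-\tau)H_U^\circ}\,Q(E(s),T(s))\,e^{(s-\tau)H_V^\circ}\,ds.$$
The exponential factors together contribute at most $e^{-2\Delta(s-\tau)}$. The right side is thus a contraction of the unit ball of bounded continuous paths, with a fixed point of norm at most $2\eta/\Delta$.

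This fixed point satisfies $T'=H_U^\circ T-TH_V^\circ+Q$. Substitution gives
$$\nu'=(H_U^\circ+E_{UU}-TE_{VU})\nu,\qquad y_V'=(H_V^\circ+E_{VV}+E_{VU}T)y_V+E_{VU}\nu.$$
The first equation gives the growth bound in (i), and shows that $\nu\equiv0$ if $\nu(\tau_0)=0$. The second, combined with that growth bound, gives
$$|y_V(\tau)|\le e^{(\mu-\Delta/2)(\tau-\tau_0)}|y(\tau_0)|+|\nu(\tau)|\int_{\tau_0}^\tau e^{-\Delta(\tau-s)}\|E(s)\|\,ds.$$
Since $|\nu|\le2|y|$, this proves the rest of (i) and also (ii).

For (iii), $\|T-\tilde T\|$ is at most the bounded function
$$\varphi(\tau)=\int_\tau^\infty e^{-2\Delta(s-\tau)}\big(4\|H-\tilde H\|+4\eta\|T-\tilde T\|\big)\,ds.$$
It satisfies $\varphi'\ge\Delta\varphi-4\|H-\tilde H\|$. Multiply by $e^{-\Delta(\tau-\tau_0)}$ and integrate. ∎

Fix a nondegenerate KKT pair $(x^\circ,\pi^\circ)$ with margin $m>0$ and support set $\mathcal I$. Call a solution *$\eta$-trapped from $\tau_0$* if $|x-x^\circ|+|\pi-\pi^\circ|\le\eta$ for all $\tau\ge\tau_0$.

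**Lemma A.2 (Stability of the example weights).** *For each $\Delta>0$ there are $\eta_0>0$, $\tau_*$ and $C$ such that any two solutions that are $\eta_0$-trapped from some $\tau_0\ge\tau_*$ satisfy*
$$\int_{\tau_0}^\infty e^{-\Delta(\tau-\tau_0)}\big(|x-\tilde x|+|\pi-\tilde\pi|\big)\,d\tau\le C\,|x(\tau_0)-\tilde x(\tau_0)|.$$

*Proof.* Let $\varepsilon>0$ be small, to be fixed last. We take $\eta_0$ small and $\tau_*$ large in terms of $\varepsilon$. All implied constants are independent of $\varepsilon$ and $\tau_0$.

Let $J$ have rows $\nabla q_i(x^\circ)$, $i\in\mathcal I$. Let $\mathsf P$ project $\mathbb R^{\mathcal I}$ orthogonally onto the vectors with zero sum. By Euler's identity, $p^\circ=Lm\pi^\circ$ is a probability vector. It is positive on $\mathcal I$, so $\Sigma=\operatorname{diag}(p^\circ_{\mathcal I})-p^\circ_{\mathcal I}p_{\mathcal I}^{\circ\top}$ is positive definite on the range of $\mathsf P$. Put
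$$\delta=x-\tilde x,\qquad\omega=\mathsf P\big(q_{\mathcal I}(x)-q_{\mathcal I}(\tilde x)\big),\qquad w=e^{L\tau}\omega.$$

*Step 1: the weights.* The vector $p$ is the softmax of $\log\varrho$. Since all normalized margins exceed $m/2$,
$$\log\varrho_i-\log\tilde\varrho_i=-e^{L\tau}\big(q_i(x)-q_i(\tilde x)\big)\big(1+O(\exp(-ce^{L\tau}))\big).$$
Consider the softmax along the segment between these two logit vectors. Its log-ratios are affine along the segment. Its coordinates on $\mathcal I$ therefore stay within $O(\varepsilon)$ of $p^\circ$, and its other coordinates are $O(\exp(-ce^{L\tau}))$. Its Jacobian $\operatorname{diag}(p)-pp^\top$ annihilates constant vectors. Integrating the Jacobian gives
$$(p-\tilde p)_{\mathcal I}=-\Sigma w+O(\varepsilon)(|w|+|\delta|),\qquad(p-\tilde p)_{\mathcal I^c}=O(\varepsilon)|\delta|.$$
Moreover,
$$\langle p,q(x)\rangle-\langle\tilde p,q(\tilde x)\rangle=\langle p-\tilde p,\,q(x)-m\mathbf 1\rangle+O(|\delta|)=O(\varepsilon|w|+|\delta|).$$
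It follows that
$$(\pi-\tilde\pi)_{\mathcal I}=-\frac{\Sigma w}{Lm}+O(\varepsilon|w|+|\delta|),\qquad(\pi-\tilde\pi)_{\mathcal I^c}=O(\varepsilon)(|w|+|\delta|).\tag{6}$$
Let $M=\sum_i\pi_i^\circ\nabla^2q_i(x^\circ)-I$. Subtracting the two copies of (3) and using continuity of the Hessians gives
$$\delta'=J^\top(\pi-\tilde\pi)_{\mathcal I}+M\delta+O(\varepsilon)(|w|+|\delta|).\tag{7}$$

*Step 2: differences of support margins are damped.* By (6), (7) and boundedness of $\tilde x'$,
$$\omega'=-(Lm)^{-1}\mathsf PJJ^\top\Sigma w+O(\varepsilon|w|+|\delta|).$$
Take the inner product with $\Sigma\omega$. The rows of $J$ are independent, so $|J^\top\Sigma\omega|\ge c|\omega|$. With $|\omega|_\Sigma=\langle\omega,\Sigma\omega\rangle^{1/2}$ and $\varepsilon$ small, we obtain, almost everywhere,
$$(|\omega|_\Sigma)'\le-c|w|+C|\delta|.\tag{8}$$

*Step 3: the remaining directions.* Let $\Pi$ project orthogonally onto $\ker J$. We have $\mathsf PJ\delta=\omega+O(\varepsilon)|\delta|$. Since $\delta\perp x+\tilde x$, we also have
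$$\langle\pi^\circ_{\mathcal I},J\delta\rangle=\langle x^\circ,\delta\rangle=O(\varepsilon)|\delta|.$$
These two quantities determine $J\delta$ linearly. Once $e^{-L\tau_*}\le\varepsilon$, this fact and (7) yield
$$|\delta-\Pi\delta|=O(\varepsilon)(|w|+|\delta|),\qquad(\Pi\delta)'=\Pi M\Pi\,\delta+O(\varepsilon)(|w|+|\delta|).\tag{9}$$

*Step 4: integration.* Choose $b\in(0,\Delta]$ outside the spectrum of the symmetric matrix $\Pi M\Pi$. Let $\|f\|_b=\int_{\tau_0}^\infty e^{-b(\tau-\tau_0)}|f|\,d\tau$. Since $\delta$ is bounded, $\|\delta\|_b<\infty$. Integrating (8) against this weight gives
$$\|w\|_b\le C|\delta(\tau_0)|+C\|\delta\|_b.$$

A bounded scalar solution of $a'=\lambda a+f$ with $\lambda\ne b$ satisfies
$$\|a\|_b\le\frac{|a(\tau_0)|+\|f\|_b}{|\lambda-b|}.$$
For $\lambda<b$ this follows from variation of constants. For $\lambda>b$, boundedness gives $a(\tau)=-\int_\tau^\infty e^{\lambda(\tau-s)}f(s)\,ds$, and the bound follows again. Apply it to (9) in an eigenbasis:
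$$\|\delta\|_b\le C|\delta(\tau_0)|+C\varepsilon\big(\|w\|_b+\|\delta\|_b\big).$$
For small $\varepsilon$, the two estimates imply $\|w\|_b+\|\delta\|_b\le C|\delta(\tau_0)|$. Equation (6) completes the proof. ∎

For $\mu>0$, let $d_\mu$ be the number of singular values of $Z$ above $\mu$. Let $k_\mu$ be the codimension of
$$\{\xi\in\mathbb R^K:\ |\Theta(\tau)\xi|=O(e^{\mu\tau})\}.$$
If $\mu$ is not a singular value of $Z$, Lemma A.1(i) with $H^\circ=\mathsf H(Z)$ gives $k_\mu=\operatorname{rank}(\Theta_U-T\Theta_V)\le\min(K,d_\mu)$.

**Proposition A.3 (No available direction is missed).** *Outside a null set, every initialization that fits with a nondegenerate limit satisfies:*

*(i) $k_\mu=\min(K,d_\mu)$ for every rational $\mu\in(0,1)$ that is not a singular value of $Z$;*

*(ii) $\|Z\|=1$ if $r<K$.*

*Proof.* Fix a positive rational $\mu\ne1$. Consider solutions that fit with a nondegenerate limit and for which $\mu$ is not a singular value of $Z$. Call one *exceptional* if either

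- $\mu<1$ and $k_\mu<\min(K,d_\mu)$, or
- $1<\mu<\|Z\|$ and $r<K$.

It suffices to show that exceptional solutions start in a null set.

*Localization.* Let $(x^\circ,\pi^\circ)$ be the limit pair of one exceptional solution, with certificate $Z^\circ$ and $\Theta$-block $\Theta^\circ$. Take $U,V,\Delta$ for $H^\circ=\mathsf H(Z^\circ)$. In both cases $U\ne0$. For a parameter vector $x$, write $x_U$ and $x_V$ for the components of its $\Theta$-block.

Take a small $\eta\le\eta_0$ and an integer $\tau_0\ge\tau_*$. Let $\mathcal T$ be the set of states $x(\tau_0)$ of exceptional solutions that are $\eta$-trapped from $\tau_0$. These solutions have $\|H-H^\circ\|=O(\eta)$, and hence $d_\mu=\dim U$.

Each $x\in\mathcal T$ determines its solution, and so a map $T_x=T(\tau_0)$. The coefficient in (4) is a locally Lipschitz function of $(x,\pi)$. Lemmas A.1 and A.2 therefore give
$$\|T_x\|\le C\eta,\qquad\|T_x-T_{\tilde x}\|\le C|x-\tilde x|,\qquad k_\mu=\operatorname{rank}(x_U-T_xx_V),\tag{10}$$
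with $C$ independent of $\eta$ and $\tau_0$.

*The set $\mathcal T$ is null in the unit sphere.* If $\mu<1$, let $F=I_K$, and note that the columns of $\Theta^\circ$ lie in $U$. If $\mu>1$, choose a unit vector $\xi\in\ker\Theta^\circ$ and let $F=\xi\xi^\top$. In both cases $x_V^\circ F=0$, so $|x_VF|\le\eta$ on $\mathcal T$.

Define $\Psi(x)$ by replacing $x_U$ with $x_U-T_xx_VF$ and keeping all other coordinates. By (10), $\Psi-\mathrm{id}$ has size $O(\eta^2)$ and Lipschitz constant $O(\eta)$. Extend $\Psi$ homogeneously to $\{cx:1\le c\le2,\ x\in\mathcal T\}$. The Lipschitz constant of $\Psi-\mathrm{id}$ remains $O(\eta)$. For small $\eta$, the map $\Psi$ thus has a Lipschitz inverse on its image.

If $\mu<1$, that image lies in
$$\{x:\operatorname{rank}x_U<\min(K,\dim U)\}.$$
If $\mu>1$, the bound $|\Theta|\le e^\tau$ gives $k_\mu=0$, so the image lies in $\{x:x_U\xi=0\}$. Both are proper algebraic subsets of parameter space, hence null. The domain of $\Psi$ is therefore null, and $\mathcal T$ is null in the sphere.

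*Return to initialization.* Let $\phi_t$ be the gradient flow. The initializations leading to $\mathcal T$ lie in the image of a null subset of $(\text{sphere})\times\mathbb R$ under $(x,t)\mapsto\phi_{-t}(e^{\tau_0}x)$. This map is $C^1$ on its open domain and joins spaces of equal dimension, so the image is null.

Cover the set of exceptional limit pairs by their open neighbourhoods of radius $\eta/2$, where $\eta$ depends on the pair, and take a countable subcover. Every exceptional solution is $\eta$-trapped near one of the chosen centres from some integer time. A countable union over centres, times and $\mu$ finishes the proof. ∎

**Proof of Theorem 1.** Discard the null set of Proposition A.3. If $r<K$, then $\|Z\|=1$. Otherwise $r=K\ge\operatorname{rank}Z$. The singular value one has multiplicity at least $r$, so again $\|Z\|=1$. Hence $k_\mu=\min(K,d_\mu)$ for every positive rational $\mu$ off the spectrum, both sides being zero when $\mu>1$.

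*(a) Amplitudes.* Fix such a $\mu$ and apply Lemma A.1 with $H^\circ=\mathsf H(Z)$ and $\tau_0$ large. The matrix $N=(\Theta_U-T\Theta_V)(\tau_0)$ has rank $k_\mu$. Part (i) gives
$$|\Theta\xi|\ge ce^{(\mu+\Delta/2)\tau}|\xi|\ \text{ on }(\ker N)^\perp,\qquad|\Theta\xi|\le Ce^{(\mu-\Delta/2)\tau}|\xi|\ \text{ on }\ker N.$$
Let $j\le K$. By the min–max principle, eventually $\sigma_j(\Theta)\ge e^{\mu\tau}$ if $\mu<\sigma_j(Z)$, and $\sigma_j(\Theta)\le e^{\mu\tau}$ if $\mu>\sigma_j(Z)$.

Since $\Theta^\top\Theta=2WW^\top+D$, we have $\sigma_j(\Theta)^2=2\sigma_j(W)^2+O(1)$. Thus $\tau^{-1}\log(1+\sigma_j(W))\to\sigma_j(Z)$. Equation (5) gives (a).

*(b) Directions.* Choose a rational $\mu$ strictly between $\sigma_{j+1}(Z)$ and $\sigma_j(Z)$. Any unit vector in the top $j$ right singular subspace of $W(\tau)$ equals $W^\top\xi$ with $|\xi|\le1/\sigma_j(W)=O(e^{-\mu\tau})$. It is the lower block of $y=\Theta(\tau)\xi$, and $|y|^2=2+\xi^\top D\xi$ is bounded.

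Apply Lemma A.1(ii) to the solution $\Theta(\cdot)\xi$. It gives $y_V\to0$, uniformly in the chosen unit vector. The lower blocks of vectors in $U$ form the top $j$ right singular subspace of $Z$. The two subspaces have the same dimension, which proves (b).

*(c) Matrix form.* Part (a) gives convergence of the eigenvalues, and part (b) gives convergence of the spectral projections at each gap of the limit. The version with $1/\mathcal L$ follows from (5). ∎

## B Proofs of the consequences

**Lemma B.1 (Generic nondegeneracy).** *Let $q_i(\theta)=\langle B(\theta),X_i\rangle$, where $B$ is a homogeneous polynomial map of degree $L$. For almost every dataset in $\mathcal X^n$, every KKT point with positive margin is nondegenerate.*

*Proof.* After rescaling, a KKT pair solves
$$\theta=\sum_{i\in\mathcal I}\lambda_i\nabla q_i(\theta),\qquad q_i(\theta)=1\quad(i\in\mathcal I).\tag{11}$$
Fix $\mathcal I$ and $j\in\mathcal I$. The datasets for which (11) has a solution with real multipliers and $\lambda_j=0$ form a semialgebraic set. Suppose it is not null. Then it has interior. Semialgebraic choice and $C^1$ cell decomposition (van den Dries, 1998) give a $C^1$ solution $(\theta(X),\lambda(X))$ with $\lambda_j\equiv0$ on an open box.

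Put $\Phi(X)=|\theta(X)|^2/2$, and let $b(X)$ be the projection of $B(\theta(X))$ onto $\mathcal X$. Differentiating the constraints gives
$$d\Phi=\sum_{i\in\mathcal I}\lambda_i\langle\nabla q_i,d\theta\rangle=-\sum_{i\in\mathcal I}\lambda_i\langle b,dX_i\rangle.$$
Euler's identity gives $\sum_i\lambda_i=2\Phi/L>0$. Therefore
$$b=-\frac L{2\Phi}\sum_i\nabla_{X_i}\Phi.$$
Since $\lambda_j=0$, the function $\Phi$ does not depend on $X_j$, and so neither does $b$. But $\langle b,X_j\rangle=1$ cannot hold on an open set of $X_j$ with $b$ fixed.

Outside a null set, then, no solution of (11) has a zero multiplier. If the gradients were dependent, adding a multiple of the dependence to $\lambda$ would produce one. ∎

**Proof of Theorem 2.** Apply Lemma B.1 for every $K$. The rate $\kappa$ only rescales the data, which affects neither nondegeneracy nor $Z_\star$. We may thus take $\kappa=1$.

*(a) Uniqueness.* Take $K=\min(P,S)$ and a maximizer $B$ in (2). Its singular value decomposition gives a factorization $B/2=AW$ with $|\Theta|=1$. For any optimal $p$, complementary slackness shows that $p$ is supported on the minimum-margin examples and that
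$$\Big\langle\Theta,\mathsf H\Big(\sum_ip_iX_i\Big)\Theta\Big\rangle=\gamma.$$
As $\gamma$ is the largest eigenvalue of this matrix, the columns of $\Theta$ lie in its eigenspace. So $p/\gamma$ is a multiplier in (1) at $\Theta$. Nondegeneracy makes it unique.

*(b) Rate independence.* The limit is nondegenerate by Lemma B.1. Since $\operatorname{rank}Z\le\min(P,S)$, Theorem 1 applies and $\|Z\|=1$. The vector $\bar p=2m\bar\pi$ is a probability vector, and $\|\bar A\bar W\|_*\le|\bar x|^2/2=1/2$. Hence
$$2m\le\frac{\min_i\langle\bar A\bar W,X_i\rangle}{\|\bar A\bar W\|_*}\le\gamma\le\Big\|\sum_i\bar p_iX_i\Big\|=2m.$$
All of these are equalities. The classifier is optimal, $\bar p=p^\star$, and $Z=Z_\star$.

*(c) Fitting.* The hypothesis makes $D$ positive definite on the $P$-dimensional row space of $A_0$. Since $A^\top A\succeq D$, we have $\sigma_P(A)^2\ge c>0$ at all times. With $G=\frac1n\sum_i\varrho_iX_i$,
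$$-\dot{\mathcal L}\ge|A^\top G|^2\ge c\gamma^2\Big(\frac1n\sum_i\varrho_i\Big)^2.$$
While $\mathcal L\ge(\log2)/n$, some $\varrho_i$ is at least $1-2^{-1/n}$. The loss therefore crosses the threshold in finite time. ∎

**Proof of Theorem 3.** *(a) Final encoder.* The point $z_c=\sum_ip_i^cc_i$ is the unique point of the convex hull nearest the origin, and $|z_c|\ge1$. Every context with positive weight lies on the hyperplane $\langle c,z_c\rangle=|z_c|^2$. Almost surely, no $d+1$ contexts lie on an affine hyperplane, and any $d$ or fewer are linearly independent. Thus $p^c$ is unique, has at most $d$ nonzero entries, and satisfies $1/d\le|p^c|^2\le1$.

Given the contexts, $z=\alpha u+|p^c|\zeta$ with $\zeta$ standard Gaussian. With probability at least $1-e^{-S_0/2}$ we have $|\zeta|<2\sqrt{S_0}$, and hence $|z|<\beta$. For every probability vector $p$,
$$\Big\|\sum_ip_iX_i\Big\|=\max\Big\{\Big|\sum_ip_is_i\Big|,\ \beta\Big|\sum_ip_ic_i\Big|\Big\}\ge\beta|z_c|.$$
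On that event, equality holds at $p^c$. So $p^\star=p^c$ and $\gamma=\beta|z_c|$.

The singular values of $Z_\star$ are $1$ and $|z|/\gamma$, the latter almost surely positive. The right singular directions are $z_c$ and $z$. The data have a density on the subspace of block-diagonal patches, so Theorem 2 applies. The classifier lies in the top singular pair, which involves only the context. The row space of $W$ converges to $\operatorname{span}(z,z_c)$, and both $u$ and $z$ are orthogonal to $z_c$. This proves (a).

*(b) Earlier encoder.* The rescaled initial state $\Theta_0=\binom{\tilde A_0}{W_0^\top}$ does not depend on $\kappa$. In the time $s=\sqrt\kappa\,t/2$,
$$\frac{d\Theta}{ds}=\mathsf H\Big(\frac2n\sum_i\varrho_iX_i\Big)\Theta,$$
and $\varrho_i\to1/2$ locally uniformly in $\Theta$ as $\kappa\downarrow0$. On bounded intervals the solution converges to $e^{s\mathsf H(\bar X)}\Theta_0$, where $\bar X=\frac1n\sum_iX_i$.

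Almost surely $\bar X$ has rank two. For almost every $\Theta_0$, its projection onto the positive eigenspace of $\mathsf H(\bar X)$ has rank two. The column space of the limiting solution then converges to that eigenspace as $s\to\infty$. Taking lower blocks is injective on this eigenspace, so the encoder's row space converges to that of $\bar X$, on which $h_u=\cos^2\angle(u,\bar s)$. Since $h_u$ is continuous at encoders of rank two, taking $s$ large and then $\kappa$ small proves (b).

*(c) Size of the loss.* Choose coordinates in which $u$ is the first basis vector. Then
$$\cos^2\angle(u,z)\le\frac{(\alpha/|p^c|+\zeta_1)^2}{\sum_{k\ge2}\zeta_k^2}.$$
Given the contexts, the right side has mean $(\alpha^2/|p^c|^2+1)/(S_0-3)$, which gives the first bound. For the second, $\sin^2\angle(u,\bar s)\le|\bar s-\alpha u|^2/\alpha^2$, whose mean is $S_0/(\alpha^2n)$. ∎

**Proof of Proposition 4.** The Fact, (3) and (5) still apply. The conservation laws give $\bar A^\top\bar A=\bar W_2\bar W_2^\top$ and $\bar W_2^\top\bar W_2=\bar W_1\bar W_1^\top$, so all three factors have rank $r$.

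The matrix $\Theta=\binom{W_2}{W_1^\top}$ solves $\Theta'=\mathsf H(Z_1(\tau))\Theta$, with the bounded coefficient
$$Z_1(\tau)=\frac{A^\top}{|\theta|}\sum_i\pi_i\nabla_Bg_i\big|_x.$$
Since $x'\to0$, every limit point $\bar Z_1$ satisfies $\bar W_2^\top\bar Z_1=\bar W_1$. Its columns lie in $\operatorname{range}\bar A^\top=\operatorname{range}\bar W_2$, where $\bar W_2^\top$ is injective. So $Z_1(\tau)$ converges, and its limit has rank at most $r$.

For each $\mu>0$ off the limiting spectrum, Lemma A.1(i) gives $|\Theta\xi|\le Ce^{\mu\tau}|\xi|$ on a subspace of codimension at most $r$. Thus $\sigma_{r+1}(W_1)=O(e^{\mu\tau})$. With the conserved matrix $D_1=W_2^\top W_2-W_1W_1^\top$,
$$(W_2W_1)^\top(W_2W_1)\preceq(W_1^\top W_1)^2+\|D_1\|\,W_1^\top W_1.$$
Hence $\sigma_{r+1}(W_2W_1)=O(e^{2\mu\tau})$ for arbitrarily small $\mu$, and (5) gives the claim. ∎

**Provenance.** Lemma A.1 is classical perturbation theory for exponential dichotomies (Coppel, 1978), proved here for the estimates we need. The countable covering in Proposition A.3 follows the pattern of Lee et al. (2016). Lemma B.1 parallels generic strict complementarity in semidefinite programming (Alizadeh et al., 1997), and Theorem 3(b) is the familiar early power-iteration phase. Optimality of the classifier serves here to identify the certificate. The contribution is the law for the unused spectrum, its proof through Lemma A.2 and Proposition A.3(i), and its consequences for erasure and depth.
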